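# A Staircase Limit on the Resilience of Interconnected Systems to Command Replay, and Networks That Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long an interconnected system can withstand repeated replay of its control commands under the best possible controller. Each anomaly lasts at most $d$, is followed by a resting time of at least $r$, and plays one healthy recording of arbitrary age to an unknown set of subsystems. Resilience means that the state is bounded by a multiple of its initial size, and converges if old recordings are eventually abandoned. If the linearized plant has a real eigenvalue $a>0$, we prove that no causal controller is resilient when $e^{ad}+e^{-ad\lceil r/d\rceil}>2$. Under the opposite strict inequality, with $a$ the dominant growth rate, a pulsed feedback is resilient for two classes of networks. The result is global for uncertain first-order subsystems with sector-bounded coupling. It is local, with intact measurements, for networks with a single non-decaying mode and for uniformly damped mechanical networks. The resulting threshold is a staircase whose levels come from the golden ratio and the higher $k$-bonacci constants. With long resting times, a decentralized PD law approaches its limit $(\ln2)/a$ globally for uncertain mechanical networks with a curvature bound.

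## I. Introduction

Cyber-physical systems close their control loops over networks, where an intruder can record legitimate signals and insert them later. Such a replay needs no plant model and may go unnoticed. A designer therefore needs to know which combinations of anomaly duration and resting time can be survived at all.

### A. A brief account of the state of the art

Replay attacks and their detection are studied in [2], [3]. In [4], a receding-horizon law tolerates a bounded number of consecutive replays, provided that they are detected and the actuator stores future inputs. In [5], an adaptive design is given for strict-feedback systems under replay.

The closest work is that of Wang, Li, Parisini and Zhao [1], whose plant and anomaly model we follow. For one backstepping controller, they propose a sufficient bound on the anomaly duration and a sufficient bound on the resting time. They do not ask what other controllers could achieve.

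Limits of this kind have been studied for neighboring problems. Under denial of service [6], a predictor at the actuator gives maximal tolerance [7]. For constant delays, an unstable pole limits the margin of linear time-invariant control [8], but time-varying control removes the limit [9]. For an intruder who picks inputs from a prescribed set, reachable sets give safe takeover durations [10], and projection on an unstable mode gives conditions under which no defense exists [11].

Replay differs because the intruder's input set is not prescribed. It consists of the controller's own past actions, so a stronger recovery supplies a stronger attack. To our knowledge, matching necessary and sufficient conditions were not known in this setting, even for a scalar plant.

### B. Objectives and Contributions

For $a>0$, define

$$\Phi_a(d,r)=e^{ad}+e^{-ad\lceil r/d\rceil}.\tag{1}$$

For the replay model and the notion of resilience in Section II, we prove the following.

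- A real eigenvalue $a>0$ of the linearization defeats every causal controller if $\Phi_a>2$. Any eigenvalue with real part $a$ does so if $d>(\ln2)/a$, whatever the resting time (Theorem 1).
- The condition $\Phi_a<2$ suffices globally for uncertain first-order networks with a sector bound (Theorem 2). With intact measurements, it suffices locally for higher-order networks whose unstable modes satisfy an actuation condition (Theorem 3).
- Static decentralized feedback tolerates a positive duration independent of network size, given bounds on the subsystem orders and the plant's growth. For uncertain mechanical networks with uniform damping and a curvature bound, it tolerates every $d<(\ln2)/a$. Both statements require long enough resting times (Theorem 4).
- Some structural assumption is needed for attainment, because the tolerable duration can tend to zero with the subsystem order while $a$ stays fixed (Theorem 5).

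We use three familiar devices: projection on an unstable mode, as in [11]; switching when a performance envelope is violated, as in [12]; and bounding delayed signals by their past supremum, as in [13].

Section II formulates the problem, Section III designs the controller, and Section IV proves the theorems. Section V gives an example and Section VI concludes.

**Notations:** $|\cdot|$ is the Euclidean norm and $\lceil\cdot\rceil$ is the ceiling. Differential inequalities hold almost everywhere.

## II. Assumptions and Problem Formulation

### A. Model description

Subsystem $i\in\{1,\dots,M\}$ is

$$\dot x_{i,j}=x_{i,j+1}\quad(j<n_i),\qquad \dot x_{i,n_i}=f_i(t,x)+u_i.\tag{2}$$

The function $f_i$ collects the nominal dynamics, the uncertainty and the interconnection. It is continuous, locally Lipschitz in $x$, and zero at $x=0$. We abbreviate (2) as $\dot x=F(t,x)+Bu$, $x(0)=x_0$. When $F$ is time-invariant and $C^1$ near zero, we put $A=DF(0)$. The pair $(A,B)$ is then controllable.

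The next two assumptions are alternatives.

**Assumption 1.** All $n_i=1$. There is a known matrix $L$ with nonnegative off-diagonal entries and spectral abscissa $a>0$ such that

$$\operatorname{sgn}(x_i)f_i(t,x)\le\sum_jL_{ij}|x_j|\qquad(x_i\ne0).$$

**Assumption 2.** $F$ is known, time-invariant and $C^1$ near zero. In suitable linear coordinates its linearization is

$$\dot x_u=A_ux_u+B_uu,\qquad \dot x_s=A_sx_s+B_su,$$

where $A_s$ is Hurwitz and the spectrum of $A_u$ lies in the closed right half-plane. Moreover, $B_uB_u^T=I$ and $A_u+A_u^T\preceq2aI$ for some eigenvalue $a>0$ of $A_u$.

**Remark 1.** Assumption 2 holds for any orders $n_i$ if the only eigenvalue of $A$ in the closed right half-plane is simple and positive. In that case $B_u$ is a nonzero row, and it suffices to rescale $x_u$.

It also holds for the mechanical network

$$\ddot z=-\nabla U(z)-c\dot z+u,\qquad z_i=x_{i,1},\quad\nabla U(0)=0,\tag{3}$$

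if $c>0$, $U\in C^2$, and the least eigenvalue of $\nabla^2U(0)$ is $-\omega^2<0$. To see this, take orthonormal eigenvectors $v_j$ for the nonpositive eigenvalues $-\omega_j^2$, and let $\lambda_j\ge0$ solve $\lambda_j^2+c\lambda_j=\omega_j^2$. In the linearization, $x_{u,j}=v_j^T(\dot z+(\lambda_j+c)z)$ satisfies $\dot x_{u,j}=\lambda_jx_{u,j}+v_j^Tu$, and all other modes decay. Thus $a$ is the positive root of

$$a^2+ca=\omega^2.\tag{4}$$

### B. Network anomaly

Anomaly $h\ge1$ occupies $I_h=[t_h,t_h+d_h)$. It has a constant lag $\tau_h$ and a set $\mathcal B_h$ of affected subsystems. Let $\bar u$ be the issued command and $\hat x$ the received measurement. As in [1, Eq. (25)],

$$u_i(t)=\bar u_i(t-\tau_h),\qquad \hat x_i(t)=x_i(t-\tau_h)\qquad(t\in I_h,\ i\in\mathcal B_h).\tag{5}$$

Otherwise $u_i=\bar u_i$ and $\hat x_i=x_i$. We say that *measurements are intact* if only commands are replayed, so that $\hat x=x$.

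The resting periods are $R_0=[0,t_1)$ and $R_h=[t_h+d_h,t_{h+1})$. If there are finitely many anomalies, the last resting period is infinite. A sequence of anomalies is *$(d,r)$-admissible* if

- every $d_h\le d$, and every resting period has length at least $r$;
- every recording $I_h-\tau_h$ lies in one earlier resting period.

Recordings are therefore healthy and contiguous, and their age is unrestricted.

### C. Problem statement

A *causal controller* is any deterministic rule that gives locally integrable commands and a unique closed-loop solution whose restriction to $[0,t]$ depends only on $x_0$ and the anomalies that start before $t$. It may be nonlinear, adaptive, time-varying or centralized. In the impossibility results it may also know the true state and all data of those anomalies.

**Definition 1.** A controller is *$(d,r)$-resilient* if there is $K$ such that, for every $x_0$ and every admissible sequence,

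1. the solution exists and $|x(t)|\le K|x_0|$ for all $t\ge0$;
2. $x(t)\to0$ if there are finitely many anomalies, or if $t_h-\tau_h\to\infty$.

It is *locally* resilient if this holds for all sufficiently small $x_0$.

We seek the pairs $(d,r)$ that admit a resilient controller. For $k\ge2$, let $\varphi_k$ be the positive root of $y^k=y^{k-1}+\dots+1$. These $k$-bonacci constants increase from the golden ratio to $2$. With $y=e^{ad}$ and $k=\lceil r/d\rceil$,

$$y^k(\Phi_a-2)=(y-1)\left(y^k-y^{k-1}-\dots-1\right).\tag{6}$$

Hence $\Phi_a<2$ exactly when $k\ge2$ and $y<\varphi_k$. In particular, $\Phi_a<2$ for $d<D_a(r)$ and $\Phi_a>2$ for $d>D_a(r)$, where $D_a$ is the staircase

$$D_a(r)=\max_{j\ge2}\ \min\left\{\frac r{j-1},\ \frac{\ln\varphi_j}a\right\}.$$

**Remark 2.** The impossibility results require the old command to reach the plant, as in (5). They do not cover an actuator that rejects old commands, or a dynamic controller at the actuator whose measurements alone are replayed.

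## III. Design of the Pulsed Controller

Suppose that a deviation of size one must be removed. If a pulse of area $q$ is later replayed at the start of an anomaly, it produces a deviation $e^{ad}q$, so we need $q<e^{-ad}$. Spacing the pulses by $d$ ensures that no recording contains more area than one pulse. A resting period holds $\lceil r/d\rceil$ such pulses, and $\Phi_a<2$ says that these are enough.

For the precise design, let $\Phi_a(d,r)<2$. Fix $\bar a>a$ with $\Phi_{\bar a}(d,r)<2$. In this section, $y=e^{\bar ad}$ and $k=\lceil r/d\rceil$.

*Step 1: Pulses.* By (6), $\sum_{j=1}^ky^{-j}>1$, and by definition $(k-1)d<r$. We can therefore choose $q\in(0,1/y)$ and then $\eta\in(0,d)$ with

$$qe^{-\bar a\eta}\sum_{j=0}^{k-1}y^{-j}>1,\qquad (k-1)d+\eta<r,\qquad \bar a\eta<q.\tag{7}$$

Let $\pi(\theta)=q/\eta$ if $(\theta\bmod d)<\eta$, and $\pi(\theta)=0$ otherwise. Let $E_0$ solve $E_0'=\bar aE_0-\pi$ with $E_0(0)=1$. Variation of constants and (7) give $E_0((k-1)d+\eta)<0$.

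*Step 2: Envelope and gain.* Choose $\varepsilon\in(0,1-q)$ with $y(q+3\varepsilon)<1$. Let $\theta_*<(k-1)d+\eta$ be the first time at which $E_0=\varepsilon$. Define

$$(E,\kappa)=\begin{cases}(E_0,\ \pi/E_0),&\theta<\theta_*,\\ (\varepsilon e^{-\bar a(\theta-\theta_*)},\ 2\bar a),&\theta\ge\theta_*.\end{cases}$$

Then $E'=(\bar a-\kappa)E$ and $\bar\kappa=\sup\kappa<\infty$. Since $\pi$ has period $d$,

$$\int_s^{s+d}\kappa E\,d\theta\le q+2\varepsilon\qquad(s\ge0).\tag{8}$$

We also need

$$\kappa>\bar a\ \text{ on }[0,\eta),\qquad E\le E_0(d)<1\ \text{ on }[\eta,\infty).\tag{9}$$

To check this, note that $E_0$ decreases on $[0,\eta]$ to a value at least $1-q>\varepsilon$. Hence $\kappa\ge q/\eta>\bar a$ on $[0,\eta)$. By (7), $qe^{-\bar a\eta}>1-1/y$, so $E_0(d)\le y(1-qe^{-\bar a\eta})<1$. The function $E_0$ increases on $[\eta,d]$ and decreases on $[d,d+\eta]$. Finally, $E_0(\theta+d)-E_0(\theta)=e^{\bar a\theta}(E_0(d)-1)<0$. These facts give (9).

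*Step 3: Clock.* Choose $0<\delta<r-\theta_*$ and $\beta>1$ such that

$$\gamma:=\beta e^{\bar a(d+\delta)}(q+3\varepsilon+\bar\kappa\delta)<1.\tag{10}$$

The controller reads a scalar size $\hat\rho$ of the received state. It stores a clock $\theta$ and a level $\ell$, initially $0$ and $\hat\rho(0)$. The clock runs at unit speed. At each sampling instant $t\in\delta\mathbb N$,

$$\text{if }\hat\rho(t)>\ell E(\theta),\quad\text{reset }\ \ell:=\hat\rho(t),\ \ \theta:=0.$$

The feedback gain is $\kappa_t=\kappa(\theta(t))$. All subsystems share this clock. No information about $t_h,d_h,\tau_h$ or $\mathcal B_h$ is used.

**Lemma 1.** Fix an admissible sequence. Let $\rho\ge0$ be locally absolutely continuous on $[0,T)$, and suppose that

$$\begin{aligned}
&\dot\rho\le(\bar a-\kappa_t)\rho,&&\hat\rho=\rho&&\text{on each }R_h,\\
&\dot\rho\le\bar a\rho+\beta\kappa_{t-\tau_h}\rho(t-\tau_h),\quad&&\hat\rho\le\max\{\rho(t),\rho(t-\tau_h)\}\quad&&\text{on each }I_h.
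\end{aligned}\tag{11}$$

Then $\rho\le\rho(0)$ on $[0,T)$. If $T=\infty$, then $\rho\to0$ whenever the anomalies are finite in number or $t_h-\tau_h\to\infty$.

**Proof:**

**Part 1: One resting period.** Let $s$ be the start of $R_h$, and let $s'$ be its first sampling instant. Suppose that $\rho\le N'\le N$ on $[s,s']$, and that $\ell\le N$ after the update at $s'$.

The update ensures $\rho(s')\le\ell E(\theta(s'))$. By comparison, $\rho\le\ell E(\theta)$ for the remainder of $R_h$, and no further reset occurs there. This has three consequences:

- (a) $\rho(t_{h+1})\le\varepsilon N$, because the clock has by then reached $r-\delta>\theta_*$.
- (b) $\int_J\kappa_t\rho\,dt\le(q+2\varepsilon+\bar\kappa\delta)N$ for every interval $J\subset R_h$ of length at most $d$, by (8).
- (c) $\rho\le\max\{N',E_0(d)N\}$ on $R_h$. Indeed, by (9), after $s'$ the function $\rho$ is nonincreasing while $\theta<\eta$, and is at most $E_0(d)N$ afterwards.

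**Part 2: One anomaly.** Suppose that (a) holds for $R_{h-1}$ and that (b) holds for the recording $I_h-\tau_h$. Integrating (11) gives $\rho\le\gamma e^{-\bar a\delta}N$ on $I_h$. Hence $\rho\le\gamma N$ up to the first sampling instant of $R_h$.

**Part 3: Boundedness.** Take $N=\rho(0)$, and apply Part 1 to $R_0$ with $N'=N$. Then apply Parts 2 and 1 alternately, with $N'=\gamma N$. At each stage $\rho\le N$ so far, so (11) gives $\hat\rho\le N$ and $\ell\le N$. This closes the induction.

**Part 4: Convergence.** In an infinite resting period, $\rho\le\ell E(\theta)\to0$ after the first sampling instant.

Suppose instead that $t_h-\tau_h\to\infty$, and take any $N>\limsup\rho$. Eventually $\rho\le N$ and $\hat\rho\le N$. If there are infinitely many resets, then eventually $\ell\le N$, and Part 1 applies to all late resting periods. If there are finitely many, then $\ell E(\theta)\to0$. Statements (a)–(c) then hold for late resting periods because $\rho\le\ell E(\theta)$ after $s'$ and $\kappa$ is bounded.

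Late anomalies use late recordings, so Part 2 allows $N'=\gamma N$ in (c). Letting $N$ decrease to $\limsup\rho$ gives

$$\limsup\rho\le\max\{\gamma,E_0(d)\}\limsup\rho.$$

The factor is less than one, so $\rho\to0$. $\square$

## IV. Resilience Quantification under Replay

### A. The limit for every causal controller

**Theorem 1.** Let $F$ be time-invariant and $C^1$ near zero. Let $p^TA=\lambda p^T$ with $p\ne0$ and $a=\operatorname{Re}\lambda>0$. Suppose that either

- (i) $\lambda$ and $p$ are real and $\Phi_a(d,r)>2$, or
- (ii) $d>(\ln2)/a$.

Then no causal controller is locally $(d,r)$-resilient, even with intact measurements.

Suppose in addition that $F$ is linear, $p^Tx_0\ne0$, and the anomaly-free closed-loop trajectory tends to zero. Then there is an admissible periodic attack, with recordings drawn at random independently of the state, under which the state almost surely fails to remain bounded on $[0,\infty)$.

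**Proof:** Put $k=\lceil r/d\rceil$, $Y=e^{\lambda d}$, $y=|Y|$ and $\xi_n=p^Tx(nd)$. Consider any $x_0$ with $\xi_0\neq0$ whose anomaly-free trajectory tends to zero.

**Part 1: The attack.** Divide time into slots $[nd,(n+1)d)$. Choose $n_0\ge k$ with $|\xi_{n_0}|\le|\xi_0|/2$ on the anomaly-free trajectory. Attack all subsystems in the slots $n_0+j(k+1)$, $j\ge0$, and call the other slots healthy.

For each anomaly, independently draw $j\ge1$ with probability $2^{-j}$. Replay the $j$-th healthy slot if it lies in the past, and the first one otherwise. This attack is admissible. Variation of constants gives

$$\xi_{n+1}=Y\xi_n+w_n+g_n,\qquad w_n=\int_0^de^{\lambda(d-s)}p^TBu(nd+s)\,ds,\tag{12}$$

where $g_n$ is the same integral with $F(x)-Ax$ in place of $Bu$. If slot $n$ replays slot $m$, then $w_n=w_m$.

Fix two healthy slots $m^+,m^-$, an integer $J\ge1$, and a half-plane $H\subset\mathbb C$ with rational coefficients. Group the anomalies into consecutive blocks of $J$. Call a block *successful* if it replays only $m^+$ when $\xi\in H$ at its start, and only $m^-$ otherwise.

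Once both slots lie in the past, causality shows that each block succeeds with conditional probability at least a fixed positive number. There are countably many choices of $(m^+,m^-,J,H)$. Hence, almost surely, either the solution is not global or every choice has a successful block.

Fix an outcome of the latter kind, and suppose that $(\xi_n)$ is bounded and $|g_n|\le\mu$ for all $n$. Let $\Delta<\infty$ be the diameter of the set $\{w_n\}$. Every element of this set comes from a healthy slot. Boundedness gives $\xi_n=-\sum_{j\ge0}Y^{-j-1}(w_{n+j}+g_{n+j})$, so

$$|\xi_n-\xi_{n'}|\le\frac{\Delta+2\mu}{y-1}\qquad\text{for all }n,n'.\tag{13}$$

We next show that $\Delta\le C\mu$, where $C$ depends only on $y$ and $k$.

**Part 2: Case (i).** Let $w^0$ be the midpoint of the smallest closed interval containing $\{w_n\}$, and put $\zeta_n=\xi_n+w^0/(y-1)$. Then $\zeta_{n+1}=y\zeta_n+(w_n-w^0)+g_n$.

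For $\epsilon>0$, choose healthy slots with $\pm(w_{m^\pm}-w^0)\ge\Delta/2-\epsilon$. If slot $n$ replays $m^\pm$, then

$$\pm\zeta_{n+k+1}\ge y^{k+1}(\pm\zeta_n)+b-y^k\epsilon,\qquad b=\frac\Delta2\Big(y^k-\sum_{j=0}^{k-1}y^j\Big)-\mu\sum_{j=0}^ky^j.$$

Suppose that $b>0$, and take $\epsilon$ with $(y^{k+1}+y^k)\epsilon\le b/2$. Choose $H$ so that $\xi_n\in H$ implies $\zeta_n\ge-\epsilon$, and $\xi_n\notin H$ implies $\zeta_n\le\epsilon$. A successful block of length $J$ then produces $|\zeta|\ge y^{(k+1)(J-1)}b/2$. Since $J$ is arbitrary, this contradicts boundedness.

Hence $b\le0$. The coefficient of $\Delta$ in $b$ is positive by (6), so $\Delta\le C\mu$.

**Part 3: Case (ii).** Now $y>2$. Choose healthy slots and a unit complex number $\nu$ with $\operatorname{Re}[\nu(w_{m^+}-w_{m^-})]\ge\Delta-2\epsilon$. By (13), all the numbers $\operatorname{Re}(\nu\xi_n)$ lie within $(\Delta+2\mu)/(2y-2)$ of some $c_0$. Put

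$$s_n=\operatorname{Re}\big[\nu\big(Y\xi_n+\tfrac12(w_{m^+}+w_{m^-})\big)\big]-c_0.$$

Since $(\xi_n)$ is bounded, there is a rational half-plane $H$ such that $s_n\ge-\epsilon$ when $\xi_n\in H$, and $s_n\le\epsilon$ otherwise. A successful block of length one gives

$$|\operatorname{Re}(\nu\xi_{n+1})-c_0|\ge\Delta/2-2\epsilon-\mu.$$

Letting $\epsilon\to0$ yields $\Delta/2-\mu\le(\Delta+2\mu)/(2y-2)$, that is, $\Delta\le2y\mu/(y-2)$.

**Part 4: Conclusion.** In both cases, (13) gives $|\xi_0|/2\le|\xi_{n_0}-\xi_0|\le C'\mu$, with $C'$ depending only on $y$ and $k$.

For a linear plant $\mu=0$, so this is a contradiction and the almost sure statement follows. For a nonlinear plant with a locally resilient controller, let $x_0\to0$ along a ray on which $p^Tx_0\ne0$. The bound $|x|\le K|x_0|$ allows $\mu=o(|x_0|)$, which is again a contradiction. $\square$

**Remark 3.** Both theorems of [1] need an additional restriction on the recordings.

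Theorem 2 of [1] asserts boundedness for any duration if the resting time is long enough. With unrestricted lags, case (ii) above contradicts this for unstable linear plants. Inequality (96) of [1] treats the recorded state as lying in the safe set, but a recording can be made early in a recovery.

Theorem 1 of [1] asserts convergence under all sufficiently short anomalies. By (12), replaying one slot with $w_m\ne0$ forever prevents convergence of a linear plant. Inequality (85) of [1] takes the replay error to be zero at the start of an anomaly. This is why Definition 1 requires $t_h-\tau_h\to\infty$ for convergence.

### B. Networks that attain the limit

**Theorem 2.** Under Assumption 1, let $\Phi_a(d,r)<2$. Then the law $\bar u_i=-\kappa_t\hat x_i$, designed from $(L,d,r)$ alone, is $(d,r)$-resilient, even when measurements are replayed too. If $\Phi_a(d,r)>2$, no causal controller is resilient for the member $f=Lx$ of this class.

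**Proof:** The matrix $e^{Lt}$ is nonnegative with positive diagonal. Hence $v=\int_0^\infty e^{(L-\bar aI)t}\mathbf 1\,dt$ is positive, and $Lv=\bar av-\mathbf 1\le\bar av$. Set

$$\rho=\max_i|x_i|/v_i,\qquad \hat\rho=\max_i|\hat x_i|/v_i.$$

At almost every time with $\rho>0$, a maximizing index $i$ satisfies

$$\dot\rho=\operatorname{sgn}(x_i)\dot x_i/v_i\le\bar a\rho+\operatorname{sgn}(x_i)u_i/v_i.$$

If subsystem $i$ is unaffected, the last term equals $-\kappa_t\rho$. If it is affected, the last term is at most $\kappa_{t-\tau_h}\rho(t-\tau_h)$. Also $\dot\rho=0$ almost everywhere on $\{\rho=0\}$. The conditions on $\hat\rho$ follow from (5).

Thus (11) holds, and Lemma 1 gives boundedness, global existence and convergence. By the Perron–Frobenius theorem, $a$ is a real eigenvalue of $L$, so Theorem 1 gives the converse. $\square$

**Theorem 3.** Under Assumption 2, with intact measurements, a locally $(d,r)$-resilient controller exists if $\Phi_a(d,r)<2$. None exists if $\Phi_a(d,r)>2$.

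**Proof:** The second claim is Theorem 1. For the first, the stable manifold theorem [14, Ch. IX] gives a $C^1$ map $\chi$, with $\chi(0)=0$ and $D\chi(0)=0$, whose graph $x_u=\chi(x_s)$ is locally invariant for $\dot x=F(x)$.

Put $\xi=x_u-\chi(x_s)$, and write $F=(F_u,F_s)$. The drift of $\xi$ is $F_u-D\chi(x_s)F_s$. It vanishes when $\xi=0$, and its derivative in $x_u$ tends to $A_u$ as $x\to0$. Therefore

$$\dot\xi=(A_u+O_1(x))\xi+(B_u+O_2(x))u,$$

where $O_1,O_2\to0$ as $x\to0$. Choose $\nu>0$ with $\nu(1+\bar\kappa)\le\bar a-a$ and $1+\nu\le\beta$. Work in a ball on which $\|O_1\|,\|O_2\|\le\nu$.

Set $\rho=\hat\rho=|\xi|$ and $\bar u=-\kappa_tB_u^T\xi$, so that $|\bar u|=\kappa_t\rho$. Let $P$ be the coordinate projection onto the affected inputs. Then $u=(I-P)\bar u+P\bar u(t-\tau_h)$, and

$$\xi^TB_u(I-P)\bar u=-\kappa_t|(I-P)B_u^T\xi|^2.$$

This quantity is nonpositive, and it equals $-\kappa_t\rho^2$ when $P=0$. The replayed input contributes at most $(1+\nu)\kappa_{t-\tau_h}\rho(t-\tau_h)$ to $\dot\rho$. The remaining terms contribute at most $(a+\nu+\nu\bar\kappa)\rho\le\bar a\rho$. Hence (11) holds while $x$ stays in the ball. Lemma 1 then gives $|\xi|\le|\xi(0)|$ and $|u|\le2\bar\kappa|\xi(0)|$.

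The other coordinates satisfy $\dot x_s=A_sx_s+B_su+o(|x_s|+|\xi|)$. If the ball is small enough, a quadratic Lyapunov function for $A_s$ gives constants $C,\sigma>0$ with

$$|x_s(t)|\le Ce^{-\sigma(t-t')}|x_s(t')|+C\sup_{[t',t]}(|\xi|+|u|).$$

Thus $|x|\le K|x_0|$, and trajectories with small $x_0$ never leave the ball. Under the conditions in item 2 of Definition 1, Lemma 1 gives $\xi\to0$. It follows that $u\to0$ and then $x_s\to0$. $\square$

### C. Long resting times

The pulsed law needs a shared clock. With long resting times, local measurements alone can be used.

**Theorem 4.** In each case below, a static decentralized linear feedback is globally $(d,r)$-resilient, even when measurements are replayed too.

- (i) Suppose that $|f(t,x)|\le\Lambda|x|$ and all $n_i\le n$. The claim holds for some $d,r>0$ that depend only on $\Lambda$ and $n$.
- (ii) In (3), let $c\ge0$, let $\nabla U$ be globally Lipschitz, and let $U+\omega^2|z|^2/2$ be convex, with $\omega>0$. Define $a$ by (4). The claim holds for every $d<(\ln2)/a$, with a resting time and PD gains that depend only on $(\omega,c,d)$.

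In case (ii), if $U$ is $C^2$ near zero and $-\omega^2$ is an eigenvalue of $\nabla^2U(0)$, then no causal controller is resilient for any $d>(\ln2)/a$.

**Proof:**

**Part 1: A dissipation criterion.** Suppose that there are linear local outputs $\xi_i=\xi_i(x_i)$, constants $g,\sigma>0$, and a function $V\ge|\xi|^2/2$, bounded above and below by positive multiples of $|x|^2$, such that

$$\dot V\le g|\xi|^2+\xi^Tu-\sigma(2V-|\xi|^2).\tag{14}$$

Apply $\bar u_i=-(g+\sigma)\xi_i(\hat x_i)$, and put $\rho=\sqrt{2V}$. In resting periods, $\dot\rho\le-\sigma\rho$. In anomalies, unaffected subsystems contribute nonpositively to $\xi^Tu$, so $\dot\rho\le g\rho+(g+\sigma)\rho(t-\tau_h)$.

If $\rho\le N$ at time $t_h-r$ and on the recording, then $\rho\le\gamma_0N$ on $I_h\cup R_h$, where

$$\gamma_0=e^{gd-\sigma r}+(1+\sigma/g)(e^{gd}-1).$$

Suppose that $\gamma_0<1$. Induction gives $\rho\le\rho(0)$. If $t_h-\tau_h\to\infty$, the same estimate gives $\limsup\rho\le\gamma_0\limsup\rho$, so $\rho\to0$. In an infinite resting period, $\rho$ decays exponentially. The law is therefore resilient for large $r$ whenever

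$$(1+\sigma/g)(e^{gd}-1)<1.\tag{15}$$

**Part 2: Case (i).** Put $\xi_i=(d/dt+1)^{n_i-1}x_{i,1}$, and let $\zeta$ collect all $x_{i,j}$ with $j<n_i$. Then $\dot\zeta=H\zeta+G\xi$, where $H$ is Hurwitz and both matrices are block diagonal, with blocks determined by the $n_i$.

Solve $H^TQ+QH=-2I$, and put $V=|\xi|^2/2+\zeta^TQ\zeta$. For some $C=C(\Lambda,n)$,

$$\dot V\le\xi^Tu+C|\xi|^2+C|\xi||\zeta|-2|\zeta|^2.$$

Young's inequality gives (14), with $g$ and $\sigma$ depending only on $\Lambda$ and $n$. Condition (15) holds for small $d$.

**Part 3: Case (ii).** Choose $g>a$ with $e^{gd}<2$, and put

$$b=g+c,\qquad \xi=\dot z+bz,\qquad W=U-U(0)+gb|z|^2/2.$$

Since $gb>\omega^2$, the function $W$ is strongly convex and comparable to $|z|^2$, and $z^T\nabla W\ge W$. Equation (3) becomes

$$\dot z=\xi-bz,\qquad \dot\xi=-\nabla W+g\xi+u.$$

For $V=|\xi|^2/2+W$, we obtain $\dot V=g|\xi|^2+\xi^Tu-bz^T\nabla W$. Thus (14) holds for every $\sigma\in(0,b/2]$, and (15) holds for small $\sigma$.

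Under the final hypothesis, $a$ is an eigenvalue of $A$, so Theorem 1 applies. $\square$

**Remark 4.** With its other constants fixed and nonzero coupling, the duration bound (20) of [1] is of order $M^{-3}$. The durations in Theorem 4 do not depend on $M$.

### D. The effect of subsystem order

The last result shows that Theorem 3 needs a structural assumption, and that the dependence on $n$ in Theorem 4(i) cannot be replaced by dependence on the spectral abscissa alone.

**Theorem 5.** Fix $d>0$. For all sufficiently large $n$, the single subsystem $(d/dt-1)^nx_{1,1}=u$ has no locally $(d,r)$-resilient causal controller, for any $r$.

**Proof:** Suppose that one exists, and fix a small $x_0\ne0$. Let $m$ be the supremum of $|\int_Ju|$ over all finite admissible sequences and all intervals $J$ of length at most $d/2$ in their final resting periods. Boundedness of $x$ and (2) give $m<\infty$. Convergence without anomalies gives $m>0$.

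Let $\psi(t)=e^{-t}\mathcal L_{n-1}(t)$, where $\mathcal L_j$ is the Laguerre polynomial. For $t\ge0$, we use the classical facts [15]

$$|\mathcal L_j(t)|\le e^{t/2},\qquad \mathcal L_j'=-\sum_{i<j}\mathcal L_i,\qquad \mathcal L_j(-t)=\sum_{i=0}^j\binom ji\frac{t^i}{i!}.$$

They give $|\psi'(t)|\le ne^{-t/2}$ for $t\ge0$. By controllability, $\psi(t)=p^Te^{-At}B$ for some $p$.

Since $x$ is bounded, $p^Tx(t)=-\int_0^\infty\psi(s)u(t+s)\,ds$. If $t$ lies in a final resting period, then $|\int_t^{t+s}u|\le m(1+2s/d)$. Integration by parts therefore gives

$$|p^Tx(t)|\le\Gamma:=nm(2+8/d).\tag{16}$$

Choose a finite sequence and an interval $J\subset[s_0,s_0+d/2]$, starting at $s_0$ in its final resting period, with $|\int_Ju|>m/2$. For $s\in J$, append an anomaly at a late time $T$ that replays $[s,s_0+d)$. At the end of this anomaly,

$$p^Tx=p^Te^{A(s_0+d-s)}x(T)+G(s),\qquad G(s)=\int_s^{s_0+d}\psi(t-s_0-d)u(t)\,dt.$$

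By causality and convergence, $x(T)\to0$ as $T\to\infty$. Thus (16) gives $|G|\le\Gamma$ on $J$.

On $J$, we have $u(s)=-G'(s)/\psi(s-s_0-d)$. The factor $1/\psi(s-s_0-d)$ is positive, increasing, and at most $1/\psi(-d/2)$. Another integration by parts yields $m/2<2\Gamma/\psi(-d/2)$. Consequently,

$$\frac{(n-1)(n-2)d^2}{16}\le\psi(-d/2)<4n(2+8/d),$$

which fails for large $n$. $\square$

## V. Numerical Example

Consider $M$ inverted pendula joined by springs:

$$\ddot z_i=20\sin z_i-\dot z_i-\sum_jk_{ij}(z_i-z_j)+u_i,\qquad k_{ij}=k_{ji}\ge0.$$

The Hessian at zero is the weighted graph Laplacian minus $20I$. Hence $\omega^2=20$, $c=1$ and $a=4$, for every size and topology. With intact measurements, Theorem 3 gives the following conditions. The endpoints are rounded values of $(\ln\varphi_k)/4$ and $(\ln2)/4$.

| Duration $d$ (s) | A locally resilient controller exists |
|---|---|
| $0<d<0.1203$ | exactly when $r>d$ |
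| $0.1203<d<0.1523$ | exactly when $r>2d$ |
| $0.1523<d<0.1641$ | exactly when $r>3d$ |
| $0.1641<d<0.1690$ | exactly when $r>4d$ |
| $d>0.1733$ | for no $r$ |

For $d=0.1$ and $r=0.11$, the values $\bar a=4.1$, $q=0.64$ and $\eta=\varepsilon=0.005$ satisfy Steps 1 and 2 of the design. Two pulses per recovery then tolerate anomalies that occupy more than 47% of the time.

Theorem 4(ii) also applies. Given enough resting time, a decentralized PD law tolerates any $d<(\ln2)/4$ globally, without knowledge of the springs.

## VI. Conclusions

When healthy commands of arbitrary age can be replayed, a real unstable eigenvalue $a$ imposes the condition $e^{ad}+e^{-ad\lceil r/d\rceil}\le2$ on every resilient causal controller. The resting time must therefore exceed the anomaly duration, and no resting time compensates for anomalies longer than the plant's doubling time. A pulsed feedback is resilient under the strict inequality, globally under Assumption 1 and locally under Assumption 2 with intact measurements.

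We have not decided the equality case $\Phi_a=2$. The exact region also remains open for general networks with several unstable modes, and for recordings that include earlier anomalies.
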